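\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Exact network inference with hidden neurons\\ in the asynchronously updated kinetic Ising model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Directed couplings of a kinetic Ising model are reconstructed when all but two neurons are hidden. We assume asynchronous Glauber updates at a known rate and exactly recorded flip times; updates that change nothing are not seen. The coupling $J_{ij}$ is obtained in closed form from the short-time statistics of neurons $i$ and $j$ alone. The result is exact for every finite network at every positive temperature, and it is impossible under synchronous updates. If the total input weight of each neuron is bounded, one record of length $\tau$ gives $J_{ij}$ with an error of order $\min\{1/(v\sqrt\tau),\tau^{-1/4}\}$, up to logarithms, for any number of hidden neurons. Here $v$ measures the size of the two local fields. The worst-case exponent $1/4$ is optimal. For the Sherrington-Kirkpatrick (S-K) model with $N$ neurons, at any temperature and asymmetry, the reconstruction error vanishes with one record of polynomial length, or with short records of total length $N^{1+\epsilon}$. Finally, among generic networks, the law of a single neuron determines the whole network upstream of it, up to labels and signs.
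\end{abstract}

\maketitle

\section{INTRODUCTION}

A recording from a nervous system covers a small part of the circuit. Two recorded neurons may be correlated because one drives the other, because they share an input, or because a chain of unrecorded cells joins them. Separating these cases is an old difficulty of network reconstruction \cite{Perkel,Brinkman}, and it does not go away with more data.

The kinetic Ising model is a standard setting for such questions. Zeng, Aurell, Alava and Mahmoudi \cite{Zeng} argued that its asynchronous version is the natural one for biological data. They expressed the asymmetric couplings through the correlations and their first derivative at zero time lag, in the naive mean field (nMF) and Thouless-Anderson-Palmer (TAP) approximations. The TAP equations become cubic, and in their simulations the physical root is lost near the temperature $T=2.1$. For synchronous updates the corresponding formulas are those of \cite{RoudiHertz}, and an asymptotically exact version was derived for the fully asymmetric S-K model \cite{MS}. Likelihood methods for asynchronous data followed \cite{ZengML}. All these methods require that every neuron be recorded. Hidden neurons have been treated by fitting a model of the hidden part, usually with further approximations \cite{Dunn,Tyrcha}.

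Rigorous work on learning from Glauber dynamics began with \cite{BGS}, which looks at updates that are close in time. The results nearest to ours are due to Gaitonde, Moitra and Mossel, and concern symmetric couplings on graphs of bounded degree $d$. When all update attempts are seen, they recover the graph among the observed spins in the presence of hidden ones \cite{GMM1}. When only flips are seen, they detect edges from short sequences of flips \cite{GMM2}. The values of the couplings then come from a second stage, with all spins observed for a time of order $2^d$. Close pairs of events also detect links in spiking models \cite{DeSantis} and in Hawkes processes \cite{MosselSridhar}. For large networks in a weakly correlated stationary state, high-frequency correlations of a pair give the product of the coupling and a neuronal gain \cite{Wakhloo}. We know of no earlier method that gives the value of a Glauber coupling exactly, from flips alone, when the rest of the network is hidden and arbitrary.

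Here we give such a method. It carries the zero-lag derivative of \cite{Zeng} from one flip to bursts of up to six flips. During a short burst the hidden neurons do not move, so they act as an unknown constant field, and this field can be eliminated algebraically. The idea is related to the elimination of fixed effects from dynamic logit models in econometrics \cite{HK}. Throughout, the update rate is known and the flip times are exact.

The elimination gives $J_{ij}$ in closed form from the law of the two neurons (Theorem~\ref{th:exact}). For generic parameters, bursts also reveal the hidden neurons themselves, and the law of one neuron determines everything upstream of it (Theorem~\ref{th:one}). We then find what hiding costs in data. For networks of bounded input weight the best worst-case error is $\tau^{-1/4}$, up to logarithms, and the usual $\tau^{-1/2}$ returns when the local fields are not small (Theorems~\ref{th:upper} and~\ref{th:lower}). For the S-K model of \cite{Zeng}, a total length $N^{1+\epsilon}$ suffices with short repeated records, with one record at $T\ge4$, or with one equilibrium record in the symmetric case. In general we prove that one record of length $N^7$ suffices (Theorem~\ref{th:sk}).

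Section II defines the model and shows how hidden neurons mislead. The inference formula is derived in Sec.~III, and its performance on finite data is the subject of Sec.~IV. Section V compares the results with the mean field ones.

\section{Glauber dynamics and hidden neurons}

A network has $N$ neurons $s_l=\pm1$, external fields $\theta_l$ and real couplings $J_{lm}$ from $m$ to $l$, with $J_{ll}=0$. No symmetry is assumed. The inverse temperature $\beta=1/T$ is absorbed into $J$ and $\theta$. Let $s^l$ be the state $s$ with neuron $l$ flipped, and let $\nabla_lh(s)=h(s^l)-h(s)$. The local fields, flip rates and generator are
\begin{equation}\label{eq:model}
H_l=\theta_l+\sum_mJ_{lm}s_m,\qquad \omega_l(s)=\frac{1-s_l\tanh H_l}{2},\qquad \cG=\sum_l\omega_l\nabla_l .
\end{equation}
Note that $\omega_l(s)+\omega_l(s^l)=1$. The chain is irreducible, so the law of $s(t)$ has full support for $t>0$. A \emph{record} of some neurons consists of their paths and nothing else. A record of length $\tau$ corresponds to about $N\tau$ single updates, which is the data length of \cite{Zeng}.

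In the S-K model with asymmetry $k\ge0$ one has $J=J^s+kJ^{as}$. The two matrices are independent, Gaussian, and respectively symmetric and antisymmetric, with off-diagonal variances $\beta^2/[N(1+k^2)]$. Thus the pairs $(J_{lm},J_{ml})$, $l<m$, are independent, with variances $\beta^2/N$ and correlation $\gamma=(1-k^2)/(1+k^2)$. As in \cite{Zeng}, the error of a reconstruction $\hat J$ is
\[
\Delta=\Big[\sum_{i\ne j}(\hat J_{ij}-J_{ij})^2\Big/\sum_{i\neq j}J_{ij}^2\Big]^{1/2}.
\]

At zero magnetization the nMF formula is $\hat J=DC^{-1}$, with $C_{lm}=\av{s_ls_m}$ and $D_{lm}=\av{s_m\tanh H_l}$. One hidden neuron is enough to mislead it. Let neuron $1$ have no input, let $H_i=H_j=\sigma s_1$, and put $p=\tanh\sigma$. Stationarity gives $\av{s_is_1}=p/2$ and $C_{ij}=p^2/2$, and the four entries of $D$ for the pair all equal $p^2/2$. Applied to the pair, nMF reports the coupling $p^2/(2+p^2)$ where there is none. TAP only rescales this number.

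Under synchronous updates, where all neurons are resampled together at integer times, no method can avoid such errors.

\begin{proposition}\label{pr:sync}
Under synchronous updates, for every real $J$ there are a network with $J_{ij}=J$ and a network with $J_{ij}=0$ in which the stationary process $(s_i,s_j)$ has the same law.
\end{proposition}

\begin{proof}
In the first network take $H_j=0$ and $H_i=Js_j$. In the second take $H_1=0$, $H_j=H_2=\sigma s_1$ and $H_i=\sigma s_2$, with $\tanh^3\sigma=\tanh J$. In both, the pairs $(s_j(n),s_i(n+1))$ are independent for different $n$, with zero means and correlation $\tanh J$.
\end{proof}

\section{Burst rates and the exact inference formula}

Fix two neurons $i$ and $j$. A \emph{word} $w=w_1\cdots w_m$ is a sequence of the letters $i,j$ of length $|w|=m\le6$. Let $p_w(u,s)$ be the probability, starting from $s$, that the flips of the pair during $(0,u]$ spell exactly $w$. The vector $p=(p_w)$ starts from $p_w(0,s)=1_{w=\emptyset}$ and solves the backward equation $\partial_up=\cL p$, where
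\begin{equation}\label{eq:L}
(\cL p)_w(s)=\sum_{l\ne i,j}\omega_l\nabla_lp_w(s)-(\omega_i+\omega_j)p_w(s)+\omega_{w_1}(s)\,p_{w_2\cdots w_m}(s^{w_1}).
\end{equation}
The last term is absent for the empty word. The operator $\cL$ generates the Glauber chain, carrying the unread part of the word and killed at a wrong letter. Hence, for any vector $g$ of functions,
\begin{equation}\label{eq:dom}
|(e^{u\cL}g)_w(s)|\le\E_s\max_{w'}|g_{w'}(s(u))| .
\end{equation}

Only the last term of (\ref{eq:L}) changes the word. So the derivatives of $p_w$ of order less than $m$ vanish at $u=0$, and the derivative of order $m$ is
\[
W_w(s)=\omega_{w_1}(s)\,\omega_{w_2}(s^{w_1})\cdots\omega_{w_m}(s^{w_1\cdots w_{m-1}}),\qquad W_\emptyset=1 .
\]
This leading term is also the starting point of \cite{GMM2}. Put $\chi=s_is_j$. For a probability measure $\nu$ on states we call the averages $\av{W_w}_\nu$ and $\av{\chi W_w}_\nu$ the \emph{burst rates}. If $\nu$ is the law of $s(t)$, they depend only on the law of the two paths, since
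\begin{equation}\label{eq:burst}
\av{\chi^eW_w}_\nu=\lim_{u\to0}\frac{|w|!}{u^{|w|}}\,\E\big[\chi(t)^e\,1\{\text{the flips of $i,j$ in $(t,t+u]$ spell }w\}\big],\qquad e=0,1 .
\end{equation}
We call a linear combination of the functions $\chi^eW_w$ an \emph{observable}.

The weights $W_w$ depend on the hidden neurons only through two numbers. Define
\[
x=-s_jH_i(s),\quad a=\tanh x,\quad a'=\tanh(x+2J_{ij}),\qquad y=-s_iH_j(s),\quad b=\tanh y,\quad b'=\tanh(y+2J_{ji}).
\]
Then
\begin{equation}\label{eq:rates}
\omega_i(s)=\frac{1+\chi a}2,\quad\omega_i(s^j)=\frac{1+\chi a'}2,\quad\omega_j(s)=\frac{1+\chi b}2,\quad\omega_j(s^i)=\frac{1+\chi b'}2,
\end{equation}
and the reverse flips have one minus these rates. In particular $a=\chi(2W_i-1)$ and $a^2=1-4W_{ii}$ are observables, and so are $b$ and $b^2$. The entry $D_{ij}=-\av a$ used by nMF comes from words of length at most one. Longer words give
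\begin{equation}\label{eq:obs}
\omega_j=W_j,\quad \omega_ja'=\chi(2W_{ji}-W_j),\quad \omega_j(1-a'^2)=4W_{jii},\quad \omega_j(a'-a'^3)=4\chi(2W_{jiii}-W_{jii}).
\end{equation}
Also $a^2W_w=W_w-4W_{iiw}$. Therefore $\omega_ja'^q$ and $\omega_ja^2a'^q$ are observables for $0\le q\le3$.

These observables contain $a$ only through its square. To eliminate $x$ we therefore square the addition formula for $\tanh$, and set
\begin{align}
G_z&=(a'-z)^2-a^2(1-za')^2=(a'^2-a^2)-2za'(1-a^2)+z^2(1-a^2a'^2)\nonumber\\
&=(1-a^2a'^2)(z_0-z)(z_1-z),\label{eq:G}
\end{align}
where
\[
z_0=\frac{a'-a}{1-aa'}=\tanh 2J_{ij},\qquad z_1=\frac{a'+a}{1+aa'}=\tanh(2x+2J_{ij}).
\]
The root $z_0$ is the same in every hidden state, so it survives any averaging. For $q=0,1$ define the following linear combinations of burst rates:
\[
P_q=\av{\omega_ja'^q(1-a^2a'^2)}_\nu,\qquad Q_q=2\av{\omega_ja'^{q+1}(1-a^2)}_\nu,\qquad R_q=\av{\omega_ja'^q(a'^2-a^2)}_\nu .
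\]
Averaging $\omega_ja'^qG_{z_0}=0$ gives $R_q-z_0Q_q+z_0^2P_q=0$. Eliminating $z_0^2$ between the two equations, we get for every $\nu$
\begin{equation}\label{eq:lin}
\Lambda z_0=P_0R_1-P_1R_0,\qquad \Lambda=P_0Q_1-P_1Q_0 .
\end{equation}

\begin{theorem}\label{th:exact}
Take any finite network and any initial law, and let $\nu$ be the law of $s(t)$ at any time $t>0$. If $\theta_i\ne0$, or if $J_{il}\ne0$ for some $l\ne j$, then $\Lambda>0$ and
\begin{equation}\label{eq:main}
\tanh2J_{ij}=\frac{P_0R_1-P_1R_0}{P_0Q_1-P_1Q_0}.
\end{equation}
Otherwise $\Lambda=0$ and $\tanh J_{ij}=-\av a_\nu$. In all cases the law of the paths of $i$ and $j$ determines $J_{ij}$, without knowledge of $N$.
\end{theorem}

\begin{proof}
Let $\rho=\omega_j(1-a^2a'^2)>0$. By (\ref{eq:G}), $P_q=\av{\rho a'^q}$ and $Q_q=\av{\rho a'^q(z_0+z_1)}$. The constant $z_0$ cancels from $\Lambda$, which leaves
\begin{equation}\label{eq:cov}
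\Lambda=\frac12\sum_{s,\tilde s}\nu(s)\nu(\tilde s)\rho(s)\rho(\tilde s)\,[a'(s)-a'(\tilde s)]\,[z_1(s)-z_1(\tilde s)] .
\end{equation}
Both $a'$ and $z_1$ increase strictly with $x$, and $\nu$ has full support. So $\Lambda>0$ unless
$x=-J_{ij}-s_j(\theta_i+\sum_{l\ne j}J_{il}s_l)$ is constant. This happens exactly in the stated exceptional case, and then $a=-\tanh J_{ij}$.
\end{proof}

Longer bursts also expose the hidden neurons. The \emph{parents} of $l$ are the neurons $m$ with $J_{lm}\neq0$. Call a network \emph{generic} if each neuron $l$ satisfies one of two conditions:
\begin{itemize}
\item[(i)] $|H_l|$ determines the configuration of its parents;
\item[(ii)] $\theta_l=0$, there are at least five parents, and $|H_l|$ determines their configuration up to a global sign.
\end{itemize}
On any directed graph, (i) fails only on finitely many hyperplanes in the parameters. The S-K model with $N\ge6$ is almost surely generic, for any $k$ and any fixed fields. The \emph{upstream network} of $i$ consists of $i$ and all neurons that have a directed path to $i$.

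\begin{theorem}\label{th:one}
Take two generic networks, of any sizes and with any initial laws, in which the path $(s_i(t))_{t\ge0}$ has the same law. Then the upstream networks of $i$ coincide, up to relabelling and reversing the signs of neurons other than $i$.
\end{theorem}

\begin{proof}
Put $\bar s_i=s_i$, and $\bar s_m(t)=s_m(t)s_m(0)$ for $m\ne i$. Suppose that the law of the process $\bar s_O$ has been found for a set $O\ni i$, and let $l\in O$. We show how to add the parents of $l$ to $O$, using this law only.

Let $A=\omega_l(1-\omega_l)=1/(4\cosh^2H_l)$. Starting from $s$, the probability that $l$ flips exactly $2n$ times in $(0,u]$ and that $s(u)=s'$ is
\[
1_{s'=s}\,A(s)^nu^{2n}/(2n)!+O(u^{2n+1}).
\]
Require such bursts just after times $t_1<\dots<t_r$, normalize, and let $u\to0$. By the Markov property this gives
$\E[F(\bar s_O(t_1),\dots,\bar s_O(t_r))\prod_qA(s(t_q))^{n_q}]$ for all $F$ and all $n_q\ge0$. Since $A$ is bounded, the joint law of the processes $\bar s_O$ and $A$ is determined.

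Form the graph whose vertices are the values of $A$ and whose edges are its possible jumps. In case (i) it is the cube of parent configurations. In case (ii) it is that cube with antipodes identified. Each edge is the flip of one parent. In both cases every 4-cycle flips two parents alternately; in (ii) this uses that there are at least five parents. Hence two edges belong to the same parent exactly when they are linked by a chain of opposite sides of 4-cycles. The graph therefore tells us how to read the flip times of each parent from the path of $A$. A parent already lies in $O$ exactly when its flip times are those of a member of $O$. We add the others.

Starting from $O=\{i\}$, we end with the law of $\bar s$ on the upstream network. Given $s(0)$, this process is an irreducible Glauber chain with couplings $\epsilon_l\epsilon_mJ_{lm}$ and fields $\epsilon_l\theta_l$, where $\epsilon_i=1$ and $\epsilon_m=s_m(0)$ otherwise. By the ergodic theorem its rates, and so these parameters, are almost surely functions of its path. The two networks thus agree after a change of signs.
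\end{proof}

\section{The performances of the exact inference}

\emph{Measuring the burst rates.} We are given one or several independent records of the pair, each of integer length $\ell$, with total length $\tau$. For convenience each record runs one time unit beyond $\ell$. Let $\hat\nu$ be the fraction of the time $\tau$ that the whole network spends in each state. This measure is random and unobserved. Since (\ref{eq:lin}) and (\ref{eq:cov}) hold for every measure, it is enough to estimate the burst rates of $\hat\nu$. No stationarity is needed.

The limit in (\ref{eq:burst}) would use only very rare events. We extrapolate to $u=0$ with polynomials instead, as is done in Hamiltonian learning \cite{Franca}. Fix integers $n\ge7$ and $1/\delta\ge1$. For $m\le6$ let $K_m$ be the polynomial of degree less than $n$ such that $\int_0^1K_m\pi=\pi^{(m)}(0)$ for all polynomials $\pi$ of degree less than $n$. The Legendre polynomial of degree $r<n$ on $[0,1]$ has squared norm $1/(2r+1)$. For $r\ge m$ its $m$th derivative at $0$ has modulus $(r+m)!/[m!(r-m)!]\le n^{2m}$. Hence $\|K_m\|_1\le\|K_m\|_2\le n^{13}$. Define
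\[
Z_w(t)=\delta^{-|w|}\int_0^1K_{|w|}(u)\,1\{\text{the flips of $i,j$ in $(t,t+\delta u]$ spell }w\}\,du .
\]
We estimate $\av{\chi^eW_w}_{\hat\nu}$ by the time average of $\chi(t)^eZ_w(t)$ over the records.

\begin{lemma}\label{le:est}
The error of this estimate is the sum of a centered sub-Gaussian term with variance parameter $n^{26}\delta^{-11}/\tau$, and a bias of modulus at most
\begin{equation}\label{eq:bias}
\frac{n^{13}\delta^{n-7}}{(n-1)!}\int_0^\delta\av{|\partial_u^np_w(u,\cdot)|}_{\hat\nu}\,du .
\end{equation}
\end{lemma}

\begin{proof}
Given the past of the whole network at time $t$, the mean of $Z_w(t)$ is $\delta^{-|w|}\int_0^1K_{|w|}(u)p_w(\delta u,s(t))\,du$. The Taylor polynomial of $p_w$ of degree $n-1$ contributes exactly $W_w(s(t))$, and the remainder gives (\ref{eq:bias}). Now subtract the conditional means. Along the times $t\in t_0+\delta\mathbb Z$ we get $\tau/\delta$ martingale differences, each with range at most $2n^{13}\delta^{-6}$. Hoeffding's lemma gives the stated bound on the moment generating function of their average. By Jensen's inequality the bound survives averaging over $t_0\in[0,\delta)$.
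\end{proof}

The next lemma shows that the window $\delta$ need not shrink as hidden neurons are added. Its proof is the usual Cauchy-Kovalevskaya argument with a scale of norms.

\begin{lemma}\label{le:an}
If $B\ge1$ and $\sum_m|J_{lm}|\le B$ for all $l$, then $|\partial_u^np_w(u,s)|\le(90B)^nn!$ for all $n$, $u$ and $s$.
\end{lemma}

\begin{proof}
Let $|h|_r=\sum_Sr^{|S|}\|\nabla_Sh\|_\infty$, where $S$ runs over sets of neurons and $\nabla_S=\prod_{l\in S}\nabla_l$. This norm is invariant under flips. It is submultiplicative by the rule $\nabla_l(gh)=(\nabla_lg)h(s^l)+g\nabla_lh$. From $\nabla_l^2=-2\nabla_l$ and convexity in $r$,
\[
\sum_l|\nabla_lh|_r=(1+2r)\frac{d}{dr}|h|_r\le\frac{1+2r}{r'-r}|h|_{r'}\qquad(r<r').
\]
Since $|\tanh|\le1$ on the strip $|\mathrm{Im}\,z|\le\pi/4$, we have $|\tanh^{(q)}|\le2^qq!$ on the real line. Thus
$\|\nabla_S\tanh H_l\|_\infty\le|S|!\prod_{m\in S}4|J_{lm}|$. For $r\le r_0=1/(8B)$ this gives $|\tanh H_l|_r\le\sum_q(4Br)^q\le2$, and then $|\omega_l|_r\le2$.

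Taking the maximum over words, (\ref{eq:L}) yields $|\cL g|_r\le4|g|_{r'}/(r'-r)$ for $r<r'\le r_0$. Go from $r_0$ to $0$ in $n$ equal steps. We get $\|\cL^np(0)\|_\infty\le(32Bn)^n\le(90B)^nn!$. Finally apply (\ref{eq:dom}) to $\partial_u^np=e^{u\cL}\cL^np(0)$.
\end{proof}

\emph{Networks of bounded input weight.} We now assume, for some $B\ge1$, that
\begin{equation}\label{eq:B}
|\theta_l|+\sum_m|J_{lm}|\le B\quad\text{for all }l .
\end{equation}
Neither $N$ nor the degrees are restricted. The denominator $\Lambda$ can be small, and we want a bound that is uniform. Call a \emph{pair model} two numbers $J_{ij},J_{ji}\in[-B,B]$ together with a law of $(x,y,\chi)$ on $[-B,B]^2\times\{\pm1\}$. Its burst rates are defined through (\ref{eq:rates}).

\begin{lemma}\label{le:stab}
Suppose that the burst rates of two pair models differ by at most $\eta$. Mark the second model by a tilde, and put $d=2(J_{ij}-\tilde J_{ij})$, $d'=2(J_{ji}-\tilde J_{ji})$ and $v=\av{a^2+b^2}$. Then, with $C$ depending only on $B$,
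\[
|d|\,(v+|d|)\le C\eta,\qquad |d-d'|\le C\eta .
\]
\end{lemma}

\begin{proof}
By (\ref{eq:rates}), $W_{jiji}=e^{4\chi(J_{ij}-J_{ji})}W_{ijij}$. Average this identity, in both models, on a value of $\chi$ that has probability at least $1/2$ in the first. Since $W_{ijij}$ is bounded below, $|d-d'|\le C\eta$.

We may assume $d\ne0$. Let $\tilde z=\tanh2\tilde J_{ij}$ and $a_*=\tanh(J_{ij}+\tilde J_{ij})$. The observable $\Phi=\omega_j(a'-a_*)G_{\tilde z}$ has bounded coefficients and vanishes identically in the second model. In the first model
\[
\Phi=\rho\,(z_0-\tilde z)(a'-a_*)(z_1-\tilde z).
\]
The three brackets are differences of $\tanh$ at bounded arguments that differ by $d$, $x+d/2$ and $2x+d$. So $\Phi$ has the sign of $d$, and $|\Phi|\ge c|d|(2x+d)^2$. This argument, and the same one with the models exchanged, give
\begin{equation}\label{eq:two}
|d|\,\av{(2x+d)^2}\le C\eta,\qquad |d|\,\av{(2x-d)^2}^{\sim}\le C\eta .
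\end{equation}
The mean of $a$ is therefore within $C\sqrt{\eta/|d|}$ of $-\tanh(d/2)$ in the first model, and of $+\tanh(d/2)$ in the second. But $a$ is an observable. Hence $|d|\le C\eta+C\sqrt{\eta/|d|}$, and so $|d|^3\le C\eta$. Inserting this in (\ref{eq:two}) gives $|d|\av{a^2}\le|d|\av{x^2}\le C\eta$. Exchanging $i$ and $j$ gives $|d'|\av{b^2}\le C\eta$. Since $|d-d'|\le C\eta$, we have $|d|v\le C\eta$.

Finally consider the function
\[
\Psi=\omega_j\tanh(x+2\tilde J_{ij})=\tfrac12\big[\tilde z+(1-\tilde z^2)a+\tilde z\chi b\big]+O(a^2+b^2).
\]
As $a$, $\chi b$ and $a^2+b^2$ are observables, the means of $\Psi$ in the two models differ by at most $C(v+\eta)$. In the second model $\Psi$ equals the observable $\omega_ja'$. Thus in the first model
$c|d|\le|\av{\omega_ja'-\Psi}|\le C(v+\eta)$. Multiplying by $|d|$ gives $d^2\le C\eta$.
\end{proof}

\begin{theorem}\label{th:upper}
Assume (\ref{eq:B}). There is an estimator that uses only $B$ and one record of $i$ and $j$, of length $\tau\ge2$, and has the following property. For $0<\alpha<1$ let
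\[
\eta=(\log\tau)^{13}\sqrt{\frac{\log(2/\alpha)}{\tau}},\qquad v=\frac1\tau\int_0^\tau(\tanh^2H_i+\tanh^2H_j)\,dt .
\]
For every $N$ and every initial state, with probability at least $1-\alpha$,
\[
|\hat J_{ij}-J_{ij}|\le C\min\{\eta/v,\sqrt\eta\},
\]
and the error in $J_{ij}-J_{ji}$ is at most $C\eta$. The constant $C$ depends only on $B$.
\end{theorem}

\begin{proof}
Take
\begin{equation}\label{eq:choice}
1/\delta=\lceil250B\rceil,\qquad n=7+\lceil\log\tau\rceil .
\end{equation}
Then $90B\delta<1/e$, so by Lemma~\ref{le:an} the bias (\ref{eq:bias}) is at most $n^{14}\delta^{-6}/\tau$. By Lemma~\ref{le:est}, with probability at least $1-\alpha$ all burst rates of $\hat\nu$ are estimated within $C\eta$.

Among the pair models whose couplings and values of $x,y$ lie on a grid of mesh $\tau^{-1/2}$, choose one whose burst rates are closest to the estimates in the maximum norm. The weights $W_w$ are Lipschitz, so rounding the true pair model to the grid changes its burst rates by $O(\tau^{-1/2})$. The chosen model is therefore within $C\eta$ of the true one, and Lemma~\ref{le:stab} applies.
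\end{proof}

For each grid value of the two couplings the fit is a linear program. Its size is polynomial in $\tau$ and does not depend on $N$.

\emph{The rate is optimal.} The loss at small $v$ is real. When the fields are weak the neurons respond almost linearly, and a common input then imitates a symmetric coupling to leading order. A similar degeneracy gives the exponent $1/4$ for finite mixtures \cite{Chen}.

\begin{theorem}\label{th:lower}
There are $c,v_0>0$ such that the following holds for all $\tau\ge1$ and $0<v_*\le v_0$. There are two networks of four neurons, started from the uniform law, that satisfy (\ref{eq:B}) with $B=1$ and always have $v_*/2\le v\le4v_*$. In at least one of them, any given estimator of $J_{ij}$ from a record of $i,j$ of length $\tau$ has error at least
\[
c\,\min\{v_*,\,1/(v_*\sqrt\tau)\}
\]
with probability at least $1/3$.
\end{theorem}

For $v_*\ge\tau^{-1/4}$ this matches Theorem~\ref{th:upper} up to logarithms. The choice $v_*=\tau^{-1/4}$ gives the worst case.

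\begin{proof}
Add two hidden neurons with $H_1=H_2=0$. For small $|\sigma|$ and $0\le\phi\le1$ put
\[
H_i=\sigma s_1+Js_j,\qquad H_j=\sigma(s_1\sin\phi+s_2\cos\phi)+Js_i,\qquad J=-\tfrac12\sigma^2\sin\phi .
\]
We take $\sigma^2=v_*$, which gives the bounds on $v$, and compare an angle $\phi$ with the angle $0$.

In this proof a hat denotes conditional expectation given the record so far. The flip counts $N_i,N_j$ have intensities $\hat\omega_i,\hat\omega_j\in[1/4,3/4]$. For nonempty $A\subset\{1,2\}$ let $s_A=\prod_{l\in A}s_l$ and $m_A=\hat s_A$. Bayes' rule gives the filter equation \cite{Bremaud}
\begin{equation}\label{eq:filter}
dm_A=-|A|m_A\,dt+\sum_{l=i,j}\Gamma_{Al}\,(dN_l-\hat\omega_l\,dt),\qquad \Gamma_{Al}=\frac{\widehat{s_A\omega_l}-m_A\hat\omega_l}{\hat\omega_l},\qquad m(0)=0 .
\end{equation}
Here $\Gamma$ and $\hat\omega$ are smooth functions of $(\sigma,\phi,m)$, and $\Gamma=0$ at $\sigma=0$. For a fixed observed path, $m(t)$ and $\hat\omega(t)$ are smooth functions of $(\sigma,\phi)$.

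We first bound their derivatives uniformly in $t$, $\phi$ and $|\sigma|\le\sigma_0$. The bounds hold under any law of the path with intensities at most one. Let $h\ge0$ be predictable and $Y(t)=\int_0^te^{-(t-u)}h\,dN_l$. For $2\le p\le10$ we have $(Y+h)^p\le2Y^p+Ch^p$, so
\[
\frac d{dt}\E Y^p\le-\E Y^p+C\,\E h^p .
\]
Hence $\sup_t\|Y\|_p\le C\sup_t\|h\|_p$. The same is true with $du$ in place of $dN_l$.

Now write (\ref{eq:filter}) in integral form and differentiate it $q\le5$ times in $(\sigma,\phi)$. The derivative of $m$ of order $q$ enters the integrand with a coefficient $O(\sigma_0)$. The other terms are bounded multiples of products of lower derivatives, of total order at most $q$. Let $X_q$ be the supremum, over a finite time interval, of the $L^{10/q}$ norms of the derivatives of order $q$. It is finite, because pathwise the derivatives grow at most exponentially in $t+N_i+N_j$. Induction and H\"older's inequality give $X_q\le C\sigma_0X_q+C$. For small $\sigma_0$ this gives $X_q\le C$, whatever the interval. So the derivatives of $\hat\omega_l(t)$ of order five are bounded in $L^2$.

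Next we expand in $\sigma$. Since $ds_l=-2s_l\,dN_l$, the first order of (\ref{eq:filter}) is solved by
\[
(m_1,m_2)=\frac\sigma2\sum_{l=i,j}\xi_l\,[s_l(t)-e^{-t}s_l(0)],\qquad \xi_i=(1,0),\quad\xi_j=(\sin\phi,\cos\phi).
\]
The coefficient of $\sigma^2$ in $\widehat{\tanh H_i}$ is therefore
\[
\tfrac12[s_i(t)-e^{-t}s_i(0)]-\tfrac12e^{-t}s_j(0)\sin\phi .
\]
The term in $s_j(t)$ has been cancelled by the direct coupling. The same holds with $i$ and $j$ exchanged. Moreover $\hat\omega_l=1/2$ at $\sigma=0$, and $\hat\omega_l$ is even in $\sigma$, as one sees by reversing both hidden spins. Taylor's formula with integral remainder now gives
$\|\partial_\phi\hat\omega_l(t)\|_2\le\sigma^2e^{-t}+C\sigma^4$.

For intensities in $[1/4,3/4]$, the relative entropy of two records is at most a constant times the expected integral of the squared differences of the intensities. Between the angles $0$ and $\phi$ it is thus at most $C\phi^2(\sigma^4+\tau\sigma^8)$. Take $\phi=c'\min\{1,1/(\sigma^4\sqrt\tau)\}$ with $c'$ small. By Pinsker's inequality the total variation distance is at most $1/4$. So in one of the two networks any estimator errs by at least half the difference $\frac12\sigma^2\sin\phi$ of the couplings, with probability at least $3/8$.
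\end{proof}

\emph{The S-K model.} Here $B$ is of order $\sqrt N$, and the couplings are of order $N^{-1/2}$. We insert the estimated burst rates in (\ref{eq:main}), and clip the ratio so that $|\hat J_{ij}|\le J_*=3\beta\sqrt{(\log N)/N}$. If the denominator vanishes we put $\hat J_{ij}=0$. Each $\hat J_{ij}$ is computed from neurons $i$ and $j$ only.

\begin{theorem}\label{th:sk}
Fix $T>0$, $k\ge0$ and $0<\epsilon\le1$, and let the fields be deterministic and uniformly bounded. With $n$ and $\delta$ as in the proof, $\Delta\to0$ in probability as $N\to\infty$ in each of the following cases:
\begin{itemize}
\item[(a)] one record of length $N^7$, from any initial state;
\item[(b)] $\lceil N^{1+\epsilon}\rceil$ records of a fixed length, from an initial law independent of $J$;
\item[(c)] $T\ge4$, and one record of length $\lceil N^{1+\epsilon}\rceil$ from an initial law independent of $J$;
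\item[(d)] $k=0$, and one record of length $\lceil N^{1+\epsilon}\rceil$ started from the Gibbs measure.
\end{itemize}
\end{theorem}

The exponent $1$ cannot be lowered in mean square, even when all neurons are recorded. Indeed, write $J_{ji}$ as $\gamma J_{ij}$ plus an independent variable. Since $\sech^4H_l\le4\omega_l$, the Fisher information about $J_{ij}$ is at most $2\tau$, plus at most $1$ for a Gibbs initial state. The van Trees inequality \cite{GL} then gives $\E(\hat J_{ij}-J_{ij})^2\ge(N/\beta^2+2\tau+1)^{-1}$ for any estimator in the settings (b)--(d).

For the proof we need a replacement for Lemma~\ref{le:an}. It uses the random signs of the couplings.

\begin{lemma}\label{le:sk}
Fix $n$ and let $g=\cL^np(0)$. Let $\mu_J$ be a law on states that depends smoothly on $J$, with bounded derivatives. Suppose that $\E\|\partial\mu_J\|_1\le\Xi$ for every partial derivative $\partial$ in the entries of $J$ of order $0,\dots,2n$. Then $\E\av{g_w^2}_{\mu_J}\le C\,\Xi$, where $C$ depends only on $n$ and $\beta$.
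\end{lemma}

\begin{proof}
For a set $S\ni i,j$ of neurons, call $h$ \emph{$S$-local} if it is a function of $s_l$, $H_l$ and $J_{lm}$ with $l,m\in S$, and if it and its derivatives of each order are bounded independently of $N$ and of the labels in $S$. The operations in (\ref{eq:L}) that flip a neuron of $S$, or multiply by its rate, preserve this class. If $l\notin S$, flipping $l$ only shifts each $H_m$, $m\in S$, by $-2J_{ml}s_l$. So
\begin{equation}\label{eq:new}
\omega_l\nabla_lh=\sum_{m\in S}J_{ml}h_m,\qquad h_m=-2s_l\omega_l\int_0^1\frac{\partial h}{\partial H_m}(H-2us_lJ_{\cdot l})\,du,
\end{equation}
and $h_m$ is $(S\cup\{l\})$-local.

Expand both factors of $g_w^2$ by (\ref{eq:L}). There are at most $CN^q$ terms that involve exactly $q$ distinct labels other than $i,j$, and $q\le2n$. In such a term, go through the operations of the first factor and then those of the second, and use (\ref{eq:new}) whenever a label occurs for the first time. The term becomes a sum of boundedly many expressions $J_{m_1l_1}\cdots J_{m_ql_q}h$. Here $h$ is local, and each $m_r$ belongs to $\{i,j,l_1,\dots,l_{r-1}\}$. In particular the $q$ unordered pairs $\{m_r,l_r\}$ are distinct.

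For each of these pairs use the Gaussian identity
\[
\E[J_{ml}F]=\frac{\beta^2}N\,\E\Big[\frac{\partial F}{\partial J_{ml}}+\gamma\frac{\partial F}{\partial J_{lm}}\Big].
\]
The derivatives do not act on the other explicit factors. They act only on $\av h_{\mu_J}$, and the derivatives of $h$ in the entries of $J$ are bounded. So each term has expectation at most $CN^{-q}\Xi$ in modulus.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sk}]
Constants may depend on all the fixed parameters. By the standard bound on the norms of $J^s$ and $J^{as}$, and by Gaussian concentration, the following event $\mathcal E$ has probability at least $1-Ce^{-cN}$:
\begin{itemize}
\item $\|J\|\le3\beta$ and $\max|J_{lm}|\le0.01$;
\item every row and every column has squared norm at most $1.1\beta^2$;
\item every row has at least $N/2$ entries of modulus at least $\beta/(2\sqrt N)$.
\end{itemize}

\emph{Step 1: the burst rates.} Let $\kappa=\epsilon/16$. We claim that, for each pair and for large $N$, the estimates are within $N^{-1/2-2\kappa}$ of the burst rates of $\hat\nu$ with probability at least $1-N^{-\kappa}$.

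In case (a), use (\ref{eq:choice}) with $B=2\beta\sqrt N$. On $\mathcal E$, Lemmas~\ref{le:est} and~\ref{le:an} bound the root mean square error by $N^{-3/4}$ times a power of $\log N$. Chebyshev's inequality gives the claim.

In the other cases take $1/\delta=\lceil N^{\epsilon/24}\rceil$ and $n=6+\lceil48/\epsilon\rceil$. The sub-Gaussian term is then of size $O(N^{-1/2-\epsilon/4})$. By (\ref{eq:bias}) and (\ref{eq:dom}), the mean square bias is at most
\[
C\delta^{2(n-6)}\sup_{t\le\ell+1}\sum_w\E\,g_w(s(t))^2\le CN^{-4}\,\Xi ,
\]
where we apply Lemma~\ref{le:sk} to the law $\mu_J$ of $s(t)$. It remains to show that $\Xi$ is at most a power of $\log N$.

In case (d), $\mu_J\propto\exp(\frac12\sum J_{lm}s_ls_m+\sum\theta_ls_l)$, and its derivatives are bounded in $\|\cdot\|_1$ independently of $N$. In cases (b) and (c), $\mu_J=\mu_0e^{t\cG}$. Every derivative of $\cG$ in entries of $J$ has the form $c(s)\nabla_l$ with $c$ bounded. By Duhamel's formula, a derivative of $\mu_J$ of order $q$ has norm at most $C\Theta^q$, where
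\[
\Theta=1+\int_0^{\ell+1}\ \sup_{l,\ \|h\|_\infty\le1}\|\nabla_le^{u\cG}h\|_\infty\,du\le2\ell+3 .
\]
This settles (b). For (c) it is enough to show that $\Theta\le C\log N$ on $\mathcal E$, which we do by a gradient estimate of Bakry-\'Emery type.

Put $f_l=\tanh H_l$ and $\partial_m=-\frac12s_m\nabla_m$, so that $\cG=\sum_l(f_l-s_l)\partial_l$. The functions $U_m=\partial_me^{u\cG}h$ satisfy
\[
\Big(\frac d{du}-\cG\Big)U_m=-U_m+\sum_l(\partial_mf_l)(U_l-2s_m\partial_lU_m).
\]
Also $\cG(U_m^2)=2U_m\cG U_m+4\sum_l\omega_l(\partial_lU_m)^2$. Completing the square in $\partial_lU_m$ gives
\[
\Big(\frac d{du}-\cG\Big)|U|^2\le\Big[-2+2\|(\partial_mf_l)\|+\max_m\sum_l\frac{(\partial_mf_l)^2}{\omega_l}\Big]|U|^2 .
\]
We have $|\partial_mf_l-J_{lm}\sech^2H_l|\le J_{lm}^2$, so by Schur's test the matrix norm is at most $3\beta+1.1\beta^2$. Further $|\partial_mf_l|\le|J_{lm}|e^{4|J_{lm}|}\sech^2H_l$ and $\sech^4H_l\le4\omega_l$, so the last sum is at most $4.84\beta^2$. For $\beta\le1/4$ the bracket is at most $-0.06$. The maximum principle gives $|U|^2\le Ne^{-0.06u}$. Together with $|U_m|\le1$ this shows that $\Theta\le C\log N$.

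\emph{Step 2: the denominator.} From now on we fix $J\in\mathcal E$ with $\max|J_{lm}|\le J_*$; such $J$ have probability tending to one. We show that the field on a typical neuron does not stay near any single value.

Since $\|J\|\le3\beta$, every state satisfies $\sum_i[H_i^2+(\cG H_i)^2]\le CN$. So in every state at least $3N/4$ neurons have $\omega_l\ge c$. By the last property in $\mathcal E$, it follows that $\sum_l\omega_lJ_{il}^2\ge c$ for all $i$ and $s$.

Let $K=(\kappa/15)\log N$ and $\zeta=c_1/K$, with $c_1$ small. For each multiple $h$ of $\zeta$ with $|h|\le K+1$, let $\psi(u)=[\zeta^2+(u-h)^2]^{1/2}$. This function is convex, with $|\psi'|\le1$ and $|\psi'''|\le C\zeta^{-2}$, and $\psi''\ge1/(3\zeta)$ within distance $\zeta$ of $h$. Since $J_*\zeta^{-2}\to0$, Taylor's formula gives for large $N$
\begin{equation}\label{eq:occ}
\cG\psi(H_i)\ge\frac c\zeta\,1_{|H_i-h|\le\zeta}-|\cG H_i|-1 .
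\end{equation}
By Dynkin's formula, $\av{\cG\psi(H_i)}_{\hat\nu}$ is a boundary term plus a martingale term of variance at most $C/\tau$. The boundary term is at most $E_i$, the average over the records of $|H_i(s(0))|+|H_i(s(\ell))|$. Note that $\sum_iE_i^2\le CN$.

Call $i$ \emph{good} if $\av{H_i^2+(\cG H_i)^2}_{\hat\nu}+E_i^2\le K^2/100$, and if its $O(K^2)$ martingale terms are all at most $1$ in modulus. The expected fraction of neurons that are not good is $O(K^{-2}+K^2/\tau)=O(K^{-2})$. For good $i$, (\ref{eq:occ}) gives $\hat\nu(|H_i-h|\le\zeta)\le C\zeta K\le1/10$.

Let $i$ and $j$ be good, and draw two independent states from $\hat\nu$. With probability at least $0.96-0.2>1/2$, both have $|H_i|,|H_j|\le K$, and their values of $|x|=|H_i|$ differ by at least $\zeta/2$. For such states $\rho\ge e^{-4K}/2$, and the product of the two brackets in (\ref{eq:cov}) is at least $c\zeta^2e^{-6K}$. Hence, for large $N$, the measure $\hat\nu$ has $\Lambda\ge e^{-15K}=N^{-\kappa}$.

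\emph{Step 3: the error.} For a good pair that satisfies the claim of Step 1, (\ref{eq:lin}) gives $|\hat J_{ij}-J_{ij}|\le CN^{-1/2-\kappa}$. The other pairs form an expected fraction $O((\log N)^{-2})$, and each has squared error at most $4J_*^2$. So $\sum_{i\ne j}(\hat J_{ij}-J_{ij})^2=O(N/\log N)$ in probability, while $N^{-1}\sum J_{ij}^2\to\beta^2$.
\end{proof}

\section{Conclusion}

In the asynchronously updated kinetic Ising model, a coupling is determined by the flips of the two neurons that it joins, whatever the rest of the network is. Formula (\ref{eq:main}) gives its value. For bounded input weights, Theorems~\ref{th:upper} and~\ref{th:lower} give the necessary record length up to logarithms.

The formula shares two features with the nMF and TAP formulas of \cite{Zeng}. It is explicit, and it uses only derivatives at zero time lag. It differs in that it makes no expansion in the couplings, so there is no temperature at which it loses its solution. It also inverts no $N\times N$ matrix, which is why hidden neurons do no harm. The comparison with synchronous updates changes as well. In \cite{Zeng} the asynchronous model appears as the one that needs more data. With hidden neurons, Proposition~\ref{pr:sync} shows that it is the only one of the two in which the couplings can always be found.

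Several limits remain. We have used the exact Glauber rule, a known update rate and exact flip times. The constants and the powers of the logarithm are large, and we make no claim that the estimator competes with nMF on short records of a fully observed network. Theorem~\ref{th:one} concerns the law of the process and gives no record length. For a single record of the asymmetric S-K model below $T=4$ we have proved only that length $N^7$ suffices, and we do not know whether $N^{1+\epsilon}$ is enough.

\end{document}
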